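# Sharp Limits of Trajectory Parametrizations for Time-Series Modeling with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-series model is trained on designed excitation signals and then used on other signals. Zimmer, Meister and Nguyen-Tuong learn a Gaussian process with lagged inputs from $n$ parametrized trajectory sections. They bound the averaged determinant of the predictive covariance by $O(\log^{d+1}n/n)$, and an erratum restricts this bound to test trajectories with the learner's own start points. We determine what is possible for arbitrary test inputs, assuming a Gaussian kernel, fixed hyperparameters and positive noise variance.

The answer depends on a combinatorial exponent $\theta$. For sections of at least two steps that are determined by their end points, $\theta<1$ exactly when the model has at least four lags. If $\theta<1$, the best achievable predictive variance at almost every test trajectory is of constant order for semialgebraic parametrizations, including ramps and splines. It is $\exp(-(\log n)^{\theta+o(1)})$ for analytic parametrizations, and $n^{-1+\Theta(1/\log\log n)}$ for Lipschitz or $C^\infty$ parametrizations. The lower bounds hold for every exploration scheme. The last two rates are attained by arbitrarily small perturbations of ramps, with parameters drawn at random from a small cube.

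## 1 Introduction

Active learning chooses measurements so that a model becomes accurate with little data. For a surrogate of a dynamical system, accuracy is needed on whatever signals are later simulated. These may look quite different from the signals used during the experiment.

Zimmer, Meister and Nguyen-Tuong [1] study this task for a Gaussian process (GP) with a nonlinear exogenous (NX) structure. Their input consists of sections, such as ramps, whose parameters maximize the determinant of the predictive covariance under a safety constraint. Their Theorems 2 and 3 state that

$$\frac1n\sum_{i=1}^n|\Sigma_{i-1}(\tilde\tau_i)|=O\!\left(\frac{\log^{d+1}n}{n}\right).\tag{1}$$

Originally the test trajectories $\tilde\tau_i$ were arbitrary. The 2024 erratum requires each to share its start point with the section executed at step $i$, so that the learner could have chosen it. The authors also mention other curves as alternatives to ramps. This raises the question of whether some parametrization and exploration scheme can deliver (1) for arbitrary test inputs.

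We answer this question for the kernel used in [1]. The exponent $\theta$, defined in (4), counts free parameters per input value within the model's memory. We assume fixed hyperparameters, noisy measurements and $\theta<1$. Our contributions are these:

- **Lower bounds for every scheme.** At almost every test trajectory, ramps and splines leave a variance bounded away from zero. No analytic parametrization achieves a polynomial rate.
- **The exact analytic exponent.** We construct an analytic perturbation of ramps for which random selection attains $\exp(-(\log n)^{\theta+o(1)})$, matching the lower bound. This is our main result.
- **A smooth remedy.** A $C^\infty$ perturbation attains $n^{-1+\Theta(1/\log\log n)}$, the optimal form among Lipschitz parametrizations. It improves (1) to $O(1/n)$ for all test trajectories. This holds for random selection. It also holds for the criterion of [1] if the memory fits into one section and every feasible set contains a cube of fixed size.

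Section 2 places these results in the literature, and Section 3 fixes the setting. The theorems appear in Section 4 and are applied to the configurations of [1] in Section 5. Complete proofs are in the Appendix.

## 2 Related Work

Safe active learning with pointwise measurements is studied in [2] and extended to trajectories in [1]. The analysis in [1] uses the information gain bounds of [3], which control the variance at candidates available to the learner. In system identification, inputs that determine a polynomial model of fixed degree are studied under the name of persistent excitation, e.g. in [4]. A Gaussian kernel involves all degrees at once, so the conditioning as the degree grows becomes decisive.

GPs with analytic kernels can learn away from their data [5,6], and the noise sensitivity of analytic extrapolation from an interval is quantified in [7]. For data on a manifold, [8] gives rates for prediction on that manifold. Our data also lie on a thin set, but we predict off that set and optimize over its shape.

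The closest mathematical work concerns polynomials on transcendental curves. Sharp inequalities for exponential curves are proved in [9,10,11], where [10,11] use Diophantine properties of the frequencies. We borrow the idea of separated frequencies from these papers. Our analytic lower bound uses the classical auxiliary polynomial obtained by counting dimensions, as in [10]; see also [12]. Our smooth curve is a variant of the non-pluripolar curve of Diederich and Fornæss [13]. The fact that a bounded holomorphic disc can be dense in a ball [14] is a qualitative precursor of our analytic construction.

The polynomial inequalities alone do not give our upper bound. The curve $x_2=e^{x_1}$ obeys the sharp inequality of [9]. Yet $e^{-|x|^2/2}(x_2-e^{x_1})$ vanishes on it and lies in the reproducing kernel Hilbert space of the standard Gaussian kernel, so a GP trained there is inconsistent. We need quantitative control of entire functions, using one section shape repeated along the whole input. To our knowledge, neither this construction nor the resulting optimal exponent was known.

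## 3 Parametrized Excitation for Time-Series Modeling

Inputs $u_t$ lie in $U=[0,1]^{d_1}$. With $d_2$ lags and $d=d_1d_2$, the regressor is

$$x_t=(u_t,\dots,u_{t-d_2+1})\in X=[0,1]^d.$$

Each section has $m\ge2$ steps, and the $i$-th trajectory is $\tau_i=(x_{(i-1)m+1},\dots,x_{im})$.

A *test trajectory* $\tilde\tau=(\tilde x_1,\dots,\tilde x_m)$ consists of $m$ consecutive regressors of any input sequence. "Almost every" refers to Lebesgue measure on the inputs in $U^{m+d_2-1}$. Test inputs need not be ramps, so our lower bounds do not contradict the corrected theorem in [1].

### 3.1 Modeling the Predictive Uncertainty

We use the kernel $k(x,x')=\sigma_f^2\exp(-\frac12|\Lambda(x-x')|^2)$ with $\sigma_f>0$ and $\Lambda$ invertible. The noise variance is $\sigma^2>0$. These quantities stay fixed.

Let $\Sigma_n(\tilde\tau)$ be the posterior covariance of the latent function at $\tilde\tau$ after observing $\tau_1,\dots,\tau_n$. Let $\sigma_n^2(x)$ be the pointwise variance and $V_n=\max_{x\in X}\sigma_n^2(x)$. The determinant satisfies

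$$\lambda_{\min}(\Sigma_n(\tilde\tau))^m\le|\Sigma_n(\tilde\tau)|\le V_n^m.$$

We bound $\lambda_{\min}$ from below and $V_n$ from above.

### 3.2 Modeling the Parametrization

The times $im$ are called *knots*. Knot $i$ carries $p$ parameters per input channel, collected in $\eta_i\in\Pi=[0,1]^{pd_1}$. A *parametrization* $\psi$ consists of maps $\psi_0:\Pi\to U$ and $\psi_r:\Pi^2\to U$, with

$$u_{im}=\psi_0(\eta_i),\qquad u_{im+r}=\psi_r(\eta_i,\eta_{i+1})\quad(1\le r<m).\tag{2}$$

We call $\psi$ semialgebraic, analytic or Lipschitz if all its maps are. Analytic means real-analytic in a neighborhood of the closed domain.

**Example 1 (Ramps and splines).** Let $\bar\eta\in U$ contain the first parameter of each channel. Ramps are given by $\psi_r^{\rm ramp}=(1-\frac rm)\bar\eta+\frac rm\bar\eta'$. Cubic Hermite splines have $p=2$, with a value and a slope at each knot. Both are semialgebraic.

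**Example 2 (Perturbed ramps).** Given maps $e_r$ with the same arguments as $\psi_r$ and values in $[-1,1]^{d_1}$, put

$$\psi_r=\varepsilon+(1-2\varepsilon)\psi_r^{\rm ramp}+\varepsilon e_r,\qquad 0<\varepsilon\le\tfrac14.\tag{3}$$

These maps take values in $U$. For smooth $e$, they converge to ramps with all derivatives as $\varepsilon\to0$.

The input $u_t$ depends on the knots $N(t)=\{\lfloor t/m\rfloor,\lceil t/m\rceil\}$. Write $N(S)=\bigcup_{t\in S}N(t)$, and call a set $W$ of $d_2$ consecutive integers a *window*. The *excitation exponent* is

$$\theta=\max_W\ \min_{\emptyset\ne S\subseteq W}\frac{p\,|N(S)|}{|S|}.\tag{4}$$

Since $|N(S)|\ge|S|/m$ and $|N(W)|\le d_2/m+3$, we have $p/m\le\theta\le p/m+3p/d_2$.

For $p=1$, we have $\theta<1$ exactly when $d_2\ge4$. Indeed, any four consecutive times include three that depend on only two knots. For $d_2\le3$, take $W\subseteq\{-1,0,1\}$, where $t\in N(t)$ for every $t$.

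### 3.3 The Exploration Schemes

A scheme chooses $\eta_1,\eta_2,\dots$, and the parameters with $i\le0$ are arbitrary. Our lower bounds hold for every such sequence, and hence under any safety constraint. The upper bounds use two rules. All cubes are axis-parallel with positive side length.

**(R) Random selection.** The $\eta_i$ are independent and uniform in a fixed cube $\Pi'\subseteq\Pi$.

**(D) Determinant criterion.** After finitely many initial steps, $|\Sigma_{i-1}(\tau_i)|$ is at least half its supremum over a feasible set $\Pi_i\subseteq\Pi$. The set $\Pi_i$ may depend on all past data.

Rule (D) includes Algorithm 1 of [1], where $\Pi_i$ is defined by the safety constraint. If a neighborhood of some constant input is known to be safe, rule (R) stays within it when $\Pi'$ is a small cube there and $\varepsilon$ in (3) is small.

## 4 Theoretical Results

We begin with the obstructions and then give the constructions that match them. Positive constants $c,C$ may change from line to line. They may depend on the fixed setting, on $\psi$ and $\Pi'$, and in the lower bounds on $\tilde\tau$. They never depend on $n$, on polynomial degrees or on the chosen parameters. We write $\|q\|_B=\sup_B|q|$.

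### 4.1 Lower Bounds for Every Exploration Scheme

Put $G(x)=\sigma_fe^{-|\Lambda x|^2/2}$. For a real power series $q(x)=\sum_\beta a_\beta(\Lambda x)^\beta/\sqrt{\beta!}$, define

$$\|q\|^2=\sum_\beta a_\beta^2,\qquad\|q\|_n^2=\|q\|^2+\sigma^{-2}\sum_{t=1}^{nm}G(x_t)^2q(x_t)^2.$$

The first lemma is the standard variational description of the posterior covariance.

**Lemma 1.** For $v\in\mathbb R^m$,

$$v^\top\Sigma_n(\tilde\tau)v=\sup_{\|q\|_n\le1}\Big(\sum_jv_jG(\tilde x_j)q(\tilde x_j)\Big)^2.$$

Moreover, $\Sigma_n(\tilde\tau)\succeq\Sigma_0(\tilde\tau)/(1+nm\sigma_f^2/\sigma^2)$.

Let $M\subseteq X$ be the set of all regressors that (2) can produce. A polynomial that is small on $M$ limits all schemes simultaneously.

**Lemma 2.** Let the points of $\tilde\tau$ be distinct. Every real polynomial $P$ of degree at most $L$, with $L\ge1$ and $\|P\|_X\le1$, gives

$$\lambda_{\min}(\Sigma_n(\tilde\tau))\ge\frac{c\,\min_jP(\tilde x_j)^2}{C^LL!+n\|P\|_M^2}.$$

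**Theorem 1.** Let $\theta<1$ and fix $\psi$. For almost every $\tilde\tau$, all sufficiently large $n$ and every parameter sequence,

$$\lambda_{\min}(\Sigma_n(\tilde\tau))\ge\begin{cases}c&\text{(a) if }\psi\text{ is semialgebraic},\\ \exp\big(-C(\log n)^\theta\log\log n\big)&\text{(b) if }\psi\text{ is analytic},\\ n^{-1+c/\log\log n}&\text{(c) if }\psi\text{ is Lipschitz}.\end{cases}$$

The idea for (b) is that every window contains $a$ input coordinates governed by at most $\theta a$ parameters. Polynomials of degree $L$ in these coordinates have about $L^a$ coefficients. This suffices to cancel an expansion in the parameters up to order $L^{1/\theta}$. The remainder is hidden by the noise once $L^{1/\theta}$ exceeds a multiple of $\log n$.

### 4.2 Decay of Predictive Variance for Analytic Sections

The exponent in Theorem 1(b) is optimal.

**Theorem 2.** Let $\theta<1$. There is an analytic perturbation $e$ with the following property. For every $\varepsilon\in(0,\frac14]$ and every cube $\Pi'\subseteq\Pi$, the parametrization (3) under rule (R) satisfies, almost surely for all sufficiently large $n$,

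$$V_n\le\exp\!\left(-\frac{(\log n)^\theta}{(\log\log n)^{d_2+14}}\right).$$

In outline, we make the regressor a bounded holomorphic function of parameters in a half-plane. Near the boundary we insert one oscillation for each degree $L=2^s$. At a distance of about $L^{1-1/\theta}$ from the boundary, the regressor winds around a torus well enough to determine polynomials of degree $L$.

These complex parameters are never measured. However, an error $n^{-c}$ on real parameters propagates to them as roughly $\exp(-L^{1-1/\theta}\log n)$. This is small enough for extrapolation as long as $L$ is slightly below $(\log n)^\theta$. We propagate the entire function first and truncate it afterwards, which avoids the obstacle described in Section 2.

### 4.3 Decay of Predictive Variance for Smooth Sections

Dropping analyticity changes the rate substantially.

**Theorem 3.** For each $\ell\in(0,1]$ there is a $C^\infty$ perturbation $e$ such that, for $0<\varepsilon\le\ell/(16m)$, the parametrization (3) satisfies

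$$V_n\le n^{-1+C/\log\log n}\quad\text{for all sufficiently large }n\tag{5}$$

in both of the following cases:

1. almost surely under rule (R), if $\Pi'$ has side $\ell$;
2. under rule (D), if $d_2\le m$ and each $\Pi_i$ contains a cube of side $\ell$, whose position may depend on $i$.

We can now answer the question about (1).

**Corollary 1.** If $\theta<1$ and $\psi$ is semialgebraic or analytic, then for almost every $\tilde\tau$ and every scheme,

$$\frac1n\sum_{i=1}^n|\Sigma_{i-1}(\tilde\tau)|\ge n^{-o(1)}.$$

Whenever (5) holds, we have $\frac1n\sum_{i=1}^n|\Sigma_{i-1}(\tilde\tau_i)|=O(1/n)$, uniformly over all sequences of test trajectories.

The first claim follows from Theorem 1 and $\Sigma_{i-1}\succeq\Sigma_n$. The second holds because (5) and $m\ge2$ make $\sum_iV_i^m$ finite. The order $1/n$ cannot be improved, since the first summand is a positive constant whenever $\tilde\tau_1$ has distinct points.

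Finally, the condition $\theta<1$ is necessary for parts (a) and (b) of Theorem 1.

**Proposition 1.** If $\theta\ge1$, some polynomial parametrization satisfies (5) almost surely under rule (R) with $\Pi'=\Pi$.

## 5 Evaluations

We evaluate the theory for the section length $m=5$ used in [1]. The values below are calculated directly, and no simulations are involved.

### 5.1 Exponents for Five-Point Sections

Let $p=1$. A window containing two knots has a subset of six times with ratio $2/6$. A window containing at most one knot depends on at most three knots, and its minimal ratio is largest when a knot is central. This gives:

| Lags $d_2$ | 4 | 5 | 6 | 7 | 8 | 9 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\theta$ | 2/3 | 3/5 | 1/2 | 3/7 | 3/8 | 1/3 | 1/5 |

For $p=2$ the values double, so cubic Hermite splines are inconsistent from seven lags on. Experiment 2 of [1] has two lags and is not affected by Theorem 1.

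### 5.2 A Variance Floor for the High-Pressure Fluid System

The regressor of the fluid system in [1] contains four consecutive engine speeds $s=(s_0,s_1,s_2,s_3)$. Put $a=(1,-2,1,0)$ and $b=(0,1,-2,1)$. The two middle times cannot both be knots. Hence $P=(a\cdot s)(b\cdot s)$ vanishes on all ramp data.

For illustration, take $\Lambda=I$ and a test input whose speed makes a step of $h$ length scales, so that $s$ equals $(h,h,0,0)$ plus a constant. There $P=-h^2$, and the squared distance to $\{a\cdot s=b\cdot s=0\}$ is $h^2/5$. By translation invariance, we may place the origin at the nearest point of this subspace. Since $\|P\|^2=|a|^2|b|^2+(a\cdot b)^2=52$, Lemma 1 gives

$$\sigma_n^2(\tilde x)\ge\sigma_f^2\,\frac{h^4e^{-h^2/5}}{52}\qquad\text{for every }n.$$

For $h=3$, more than a quarter of the prior variance survives any number of ramps.

## 6 Conclusions

For a fixed Gaussian kernel and $\theta<1$, the shape of the sections limits what any exploration criterion can learn about general inputs. We determined the optimal exponent for analytic shapes and showed that a small smooth perturbation of ramps restores nearly $1/n$ decay.

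The results are asymptotic, and the constructions are not tuned for practical sample sizes. In the analytic case, a power of $\log\log n$ separates our two bounds on $\log(1/V_n)$. We have not shown that the determinant criterion attains the analytic rate, or that it attains the smooth rate when $d_2>m$.

## 7 Appendix

For a window $W$, let $\phi_W:\Pi^{N(W)}\to X$ map the knot parameters to the regressor. It has $D=pd_1|N(W)|$ scalar arguments. Up to shifts by multiples of $m$ there are $m$ windows, and $M$ is the union of the images of their maps.

### 7.1 Proofs on the Predictive Covariance

**Proof of Lemma 1.** The features $\varphi(x)=(G(x)(\Lambda x)^\beta/\sqrt{\beta!})_\beta\in\ell^2$ satisfy $k(x,x')=\langle\varphi(x),\varphi(x')\rangle$. Put

$$A_n=I+\sigma^{-2}\sum_{t\le nm}\varphi(x_t)\otimes\varphi(x_t).$$

By the Woodbury identity, the posterior covariance is $\langle\varphi(x),A_n^{-1}\varphi(x')\rangle$. Also $\|q\|_n^2=\langle a,A_na\rangle$ and $G(x)q(x)=\langle a,\varphi(x)\rangle$. The first claim is the Cauchy–Schwarz inequality with its equality case. The second follows from $A_n\preceq(1+nm\sigma_f^2/\sigma^2)I$. ∎

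Call $q$ *admissible* if $\|q\|_n\le1$. Since $G$ is bounded above and away from zero on $X$, admissible functions satisfy

$$\|q\|\le1,\qquad\sum_{t\le nm}q(x_t)^2\le C,\tag{6}$$

and $V_n\le C\sup\|q\|_X^2$, with the supremum over admissible $q$.

**Lemma 3.** Fix a real cube $Q$ and a bounded set $B\subset\mathbb C^d$, and let $L\ge1$.

1. A real polynomial $P$ of degree at most $L$ satisfies $\|P\|_B+\|\nabla P\|_B\le C^L\|P\|_Q$ and $\|P\|^2\le C^LL!\,\|P\|_Q^2$.
2. If $\|q\|\le1$, then $q$ is entire and $\|q\|_B+\|\nabla q\|_B\le C$. Its Taylor polynomial $P$ of degree $L$ satisfies $\|q-P\|_B\le C^L/\sqrt{L!}$.

*Proof.* Bernstein's growth inequality bounds a univariate polynomial on a fixed disc by $C^L$ times its maximum on a fixed interval. Apply it in each variable. Cauchy's estimates then bound the gradient and the coefficients $c_\beta$ of $P(\Lambda^{-1}y)$. Part 1 follows from $\|P\|^2=\sum c_\beta^2\beta!$ and $\beta!\le L!$.

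For part 2, Cauchy–Schwarz gives $|q(z)|^2\le e^{|\Lambda z|^2}$ and $|q(z)-P(z)|^2\le\sum_{j>L}|\Lambda z|^{2j}/j!$. Cauchy's estimates again bound the gradient. ∎

**Proof of Lemma 2.** Given a unit vector $v$, choose $j$ with $v_j^2\ge1/m$ and put

$$q(x)=P(x)\prod_{l\ne j}\frac{\langle x-\tilde x_l,\tilde x_j-\tilde x_l\rangle}{|\tilde x_j-\tilde x_l|^2}.$$

Then $q(\tilde x_j)=P(\tilde x_j)$, and $q$ vanishes at the other test points. Lemma 3 and $(L+m)!\le C^LL!$ give $\|q\|_n^2\le C^LL!+Cn\|P\|_M^2$. Normalize $q$ and apply Lemma 1. ∎

The upper bounds need one fact about random selection.

**Lemma 4.** Fix $W$. Under rule (R), the following holds almost surely for all large $n$. For every cube $Q\subseteq(\Pi')^{N(W)}$ of side $\rho\ge n^{-1/(2D)}$, at least $cn\rho^D$ times $t\le nm$ have $x_t\in\phi_W(Q)$.

*Proof.* The set $\{1,\dots,n\}$ contains at least $cn$ disjoint translates of $N(W)$. Their parameter blocks are independent and uniform, and each produces an observed regressor through $\phi_W$.

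Partition $(\Pi')^{N(W)}$ into congruent cells with side between $\frac18n^{-1/(2D)}$ and $\frac14n^{-1/(2D)}$. There are $O(\sqrt n)$ cells, each with expected count at least $c\sqrt n$. By the Chernoff bound and Borel–Cantelli, eventually every cell receives at least half its expected count. The cells contained in $Q$ cover at least a fraction $2^{-D}$ of its volume. ∎

### 7.2 Proof of the Lower Bounds

**Proof of Theorem 1.** For each of the $m$ windows $W$, choose a nonempty $S\subseteq W$ with $p|N(S)|\le\theta|S|$. Put $a=d_1|S|$ and $b=pd_1|N(S)|$, so that $b\le\theta a<a$. Let $\pi_W:X\to[0,1]^a$ select the coordinates belonging to $S$. Then $\pi_W\circ\phi_W$ is a function $\phi_S$ of only $b$ parameters.

Under Lebesgue measure on test inputs, each $\tilde x_j$ is uniform on $X$, and the $\tilde x_j$ are almost surely distinct.

*(a)* A semialgebraic map cannot increase dimension, and a semialgebraic set has the same dimension as its Zariski closure [15, §2.8]. Hence a nonzero polynomial $P_W$ vanishes on the image of $\phi_S$. The product $P=\prod_WP_W\circ\pi_W$ vanishes on $M$ and is nonzero almost everywhere. Normalize it and apply Lemma 2.

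*(b)* Let $K=\lfloor cL^{1/\theta}\rfloor$. For small $c$,

$$K^b\le c^bL^a<\binom{L+a}{a}.$$

So there is a real polynomial $P_{W,L}$ of degree at most $L$, with supremum norm one on $[0,1]^a$, for which all tensor Chebyshev coefficients of $P_{W,L}\circ\phi_S$ with indices in $\{0,\dots,K-1\}^b$ vanish.

The map $\phi_S$ is holomorphic and bounded on a product of Bernstein ellipses with some parameter $\varrho>1$. There $|P_{W,L}\circ\phi_S|\le C^L$ by Lemma 3. The coefficient with index $\beta$ is therefore at most $2^bC^L\varrho^{-|\beta|}$ in modulus. Summing the remaining coefficients and using $1/\theta>1$ gives, for large $L$,

$$\|P_{W,L}\circ\phi_S\|_{[0,1]^b}\le C^L\varrho^{-K}\le e^{-cL^{1/\theta}}.$$

Thus $P_L=\prod_WP_{W,L}\circ\pi_W$ has degree at most $mL$, with $\|P_L\|_X\le1$ and $\|P_L\|_M\le e^{-cL^{1/\theta}}$.

The Remez inequality of [16] states that

$$\|P\|_{[0,1]^a}\le(4a/\operatorname{vol}E)^L\|P\|_E$$

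for polynomials of degree at most $L$ and sets $E\subseteq[0,1]^a$ of positive measure. Consequently, $\{|P_{W,L}|\le L^{-2L}\}$ has volume at most $4a/L^2$. By Borel–Cantelli, almost every $\tilde\tau$ has $\min_j|P_L(\tilde x_j)|\ge L^{-2mL}$ for all large $L$.

Choose $L=\lceil C(\log n)^\theta\rceil$ so that $n\|P_L\|_M^2\le1$. Lemma 2 gives $\lambda_{\min}\ge e^{-CL\log L}$, as claimed.

*(c)* Each $\phi_S$ is Lipschitz and $b<a$, so $M$ is a compact null set. Almost every $\tilde\tau$ thus has all its points at positive distance from $M$. The polynomial

$$P(x)=\frac1m\sum_j\big(1-|x-\tilde x_j|^2/d\big)^L$$

has degree at most $2L$, with $\|P\|_X\le1$, $P(\tilde x_j)\ge1/m$ and $\|P\|_M\le e^{-cL}$. For $L=\lfloor\log n/(4\log\log n)\rfloor$, we have $C^{2L}(2L)!\le n^{1/2+o(1)}$. Lemma 2 gives $\lambda_{\min}\ge ce^{cL}/n$. ∎

### 7.3 Proofs for the Analytic Construction

Fix a maximizing window $W$ in (4), so that

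$$p|N(S)|\ge\theta|S|\qquad\text{for all }S\subseteq W.\tag{7}$$

After a shift by a multiple of $m$, we have $N(W)\subseteq\{0,\dots,d_2\}$. Index the parameters of one channel by $\mathcal J=N(W)\times\{1,\dots,p\}$. For $\iota=(i,l)\in\mathcal J$, write $t\sim\iota$ if $i\in N(t)$.

We first find separated frequencies that respect this dependence pattern.

**Lemma 5.** For an integer $L\ge1$, put $T=4L^{1/\theta-1}(3+2\log L)^{d_2}$. There are vectors $\omega_t\in[0,1]^{\mathcal J}$, $t\in W$, with $\omega_{t,\iota}=0$ unless $t\sim\iota$, such that

$$\Big|\sum_t\nu_t\omega_t\Big|_\infty\ge\frac1T\qquad\text{for all }\nu\in\mathbb Z^W\text{ with }0<|\nu|_\infty\le L.$$

*Proof.* Draw the permitted entries independently and uniformly from $[0,1]$. Fix $\nu$ with support $S$. For $\iota\in N(S)\times\{1,\dots,p\}$, let $\mu_\iota=\max_{t\sim\iota}|\nu_t|\in[1,L]$. The corresponding coordinates of $\sum_t\nu_t\omega_t$ are independent, with densities at most $1/\mu_\iota$. The failure probability for $\nu$ is therefore at most $\prod_\iota2/(T\mu_\iota)$.

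For $y\ge0$, apply (7) to $\{t:|\nu_t|>e^y\}$ to get

$$\#\{\iota:\mu_\iota>e^y\}\ge\theta\,\#\{t:|\nu_t|>e^y\}.$$

Integration over $y$ yields $\prod_\iota\mu_\iota^{1/\theta}\ge\prod_{t\in S}|\nu_t|$. Since $\mu_\iota^{-1}\le L^{1/\theta-1}\mu_\iota^{-1/\theta}$, the failure probability is at most

$$\Big(\frac{2L^{1/\theta-1}}T\Big)^{p|N(S)|}\prod_{t\in S}\frac1{|\nu_t|}\le\frac1{2(3+2\log L)^{d_2}}\prod_{t\in S}\frac1{|\nu_t|}.$$

The sum of the last product over all $\nu$ is at most $(1+2\sum_{j\le L}1/j)^{d_2}\le(3+2\log L)^{d_2}$. The total failure probability is at most $1/2$. ∎

Next we construct holomorphic cutoffs, which keep different degrees and knot positions apart. Let $\mathbb H=\{\operatorname{Re}z>0\}$, and let $\mathrm i$ be the imaginary unit. For $j\ge1$ put

$$\Delta_j=\{z\in\mathbb H:|z-\mathrm ij^5|\le1/(4j^2)\}.$$

**Lemma 6.** There are holomorphic functions $\chi_j$ on $\mathbb H$, $j\in\mathbb Z\setminus\{0\}$, with $\chi_{-j}(z)=\overline{\chi_j(\bar z)}$. The series $\sum_j|\chi_j|$ converges locally uniformly and is bounded on $\mathbb H$. For $j\ge1$ and $z\in\Delta_j$,

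$$|1-\chi_j(z)|+\sum_{j'\ne j}|\chi_{j'}(z)|+|e^{-\sqrt z}|\le C2^{-j}.\tag{8}$$

*Proof.* For an integer $J\ge1$ and $|v|<1$, define

$$\Phi_J(v)=1-\left(\frac{(1+1/J)(1-v)}{1-v+1/J}\right)^J.$$

Since $\operatorname{Re}(1-v)>0$, the denominator has modulus at least $\max(|1-v|,1/J)$. Thus $|\Phi_J|\le1+e<4$. As $\Phi_J(0)=0$, the Schwarz lemma gives $|\Phi_J(v)|\le4|v|$. Also $|1-\Phi_J(v)|\le e2^{-J}$ when $|1-v|\le1/(2J)$.

Using the principal square root, put

$$\chi_j(z)=\Phi_{|j|}\big(e^{-\sqrt{z-\mathrm ij^5}}\big).$$

The symmetry is immediate. For $w\in\mathbb H$ we have $|e^{-\sqrt w}|\le e^{-\sqrt{|w|/2}}$ and $|1-e^{-\sqrt w}|\le\sqrt{|w|}$. The second inequality bounds the first term of (8). The first gives

$$|\chi_{j'}(z)|\le4\exp\Big(-\sqrt{|\operatorname{Im}z-j'^5|/2}\Big).$$

The numbers $j'^5$ are distinct integers, which proves convergence and boundedness. Finally, $|j^5-j'^5|\ge j^4$ for every integer $j'\ne j$, including zero. The remaining terms of (8) therefore sum to $O(e^{-cj^2})$. ∎

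The last lemma is a standard propagation estimate. What matters is that its exponent is a minimum over the variables and not a product.

**Lemma 7.** Fix a compact box $Q\subset(0,\infty)^D$ with nonempty interior. If $H$ is holomorphic on $\mathbb H^D$, $|H|\le1$, and $\|H\|_Q\le\delta\le1$, then

$$|H(z)|\le\delta^{c\kappa(z)},\qquad\kappa(z)=\min_\iota\frac{\operatorname{Re}z_\iota}{|z_\iota+1|^2}.$$

*Proof.* Use the disc coordinates $w_\iota=(z_\iota-1)/(z_\iota+1)$. In the disc slit along the image of a side of $Q$, the harmonic measure of the slit is bounded below on $\{|w_\iota|\le\frac12\}$. The two-constants theorem, applied to one variable at a time, gives $|H|\le\delta^c$ for $|w|_\infty\le\frac12$. This proves the claim there, as $\kappa\le1$.

If $\rho=|w|_\infty>\frac12$, apply the three-circles theorem to $\lambda\mapsto H(\lambda w/\rho)$ on the unit disc. It gives $|H(w)|\le\delta^{c\log(1/\rho)/\log2}$. Now use $\log(1/\rho)\ge(1-\rho^2)/2=2\kappa(z)$. ∎

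**Proof of Theorem 2.**

*Step 1: The perturbation.* We construct $e$ for one channel and use the same functions in every channel. Put $A=d+2$. For $s\ge1$, let $T_s$ and $\omega^s_t$ come from Lemma 5 with $L=2^s$, and set

$$Y_s=2AsT_s,\qquad\Omega_s=4A^2(s+1)^2(1+Y_s),\qquad j(s,i)=As+i\quad(i\in N(W)).$$

The integers $j(s,i)$ are all distinct and lie in $[As,A(s+1))$. For $t\in W$, define

$$F_{s,t}(z)=\prod_{\iota=(i,l)\sim t}\chi_{j(s,i)}(z_\iota)\,\exp\!\Big(-\Omega_s\,\omega^s_{t,\iota}\big(z_\iota-\mathrm i\,j(s,i)^5\big)\Big).$$

Regard this as a function of one vector in $\mathbb H^p$ if $m$ divides $t$, and of an ordered pair of such vectors otherwise. For $0\le r<m$, put

$$F_r(z)=\sum_{s\ge1}\ \sum_{t\in W,\ t\equiv r\ (\mathrm{mod}\ m)}\Big(F_{s,t}(z)+\overline{F_{s,t}(\bar z)}\Big).$$

The exponential factors have modulus at most one. Each term is thus bounded by $C|\chi_{\pm j(s,\lfloor t/m\rfloor)}|$, evaluated at the first scalar argument. For fixed $r$, these indices are distinct. By Lemma 6, $F_r$ is holomorphic and bounded by a constant $C_0$. It is real for real arguments.

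The bounded holomorphic function

$$h(z)=\frac{e^{-1}-e^{-\sqrt z}}{e^{-1}-e^{-2}}$$

maps $[1,4]$ onto $[0,1]$ and has an analytic inverse $\zeta$ there. Let $e_r=C_0^{-1}F_r\circ\zeta$, with $\zeta$ applied to every scalar argument. This perturbation is analytic and takes values in $[-1,1]$.

In the variables $z=\zeta(\eta)$, the ramp part of (3) is affine in the values $h(z_\iota)$. Hence $\phi_W$ extends to a bounded holomorphic map $\Psi:\mathbb H^D\to\mathbb C^d$.

*Step 2: Tori near the boundary.* Fix $s$ and $L=2^s$. For $y\in[-Y_s,Y_s]^D$, let $z(y)$ have the coordinates

$$z_\iota(y)=\mathrm i\,j(s,i)^5+\frac{1+\mathrm iy_\iota}{\Omega_s}\in\Delta_{j(s,i)}.$$

Here $\iota$ runs over the parameters of all channels, and $i$ is the knot to which $\iota$ belongs.

Consider the input at time $t\in W$ in one channel. By (8), the cutoffs in $F_{s,t}$ equal $1+O(L^{-A})$, and all other terms of $F_{t\bmod m}$ sum to $O(L^{-A})$. The ramp part is within $O(L^{-A})$ of a fixed constant. Therefore each coordinate $a$ of the regressor satisfies

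$$\Psi_a(z(y))=x_*+\rho_ae^{-\mathrm i\omega_a\cdot y}+O(L^{-A}).\tag{9}$$

Here $x_*$ is a constant, $\omega_a\in\mathbb R^D$ is $\omega_t^s$ placed in the block of the relevant channel, and $\rho_a=\varepsilon C_0^{-1}e^{-|\omega_a|_1}$. Since $|\omega_a|_1\le2p$, we have $c\le\rho_a\le C$. Moreover,

$$\kappa(z(y))\ge\frac c{\Omega_ss^{10}}\ge cL^{1-1/\theta}s^{-d_2-13}.\tag{10}$$

*Step 3: Propagating the data.* Work on the event of Lemma 4, and let $q$ be admissible. Every point of $(\Pi')^{N(W)}$ lies in a cube of side $n^{-1/(2D)}$ whose image contains at least $c\sqrt n$ observations. By (6), one of them has $|q|\le Cn^{-1/4}$. The function $q\circ\phi_W$ has a bounded Lipschitz constant by Lemma 3. Thus $|q\circ\phi_W|\le Cn^{-c}$ on all of $(\Pi')^{N(W)}$.

Let $s$ be the largest integer for which $L=2^s$ satisfies

$$L^{1/\theta}s^{d_2+14}\le\log n.\tag{11}$$

Since $\Psi$ is bounded, $|q\circ\Psi|\le C$ on $\mathbb H^D$. Lemma 7 with (10) and (11) gives $|q(\Psi(z(y)))|\le Ce^{-cLs}$. By Lemma 3, the Taylor polynomial $P$ of $q$ of degree $L$ is within $Ce^{-cLs}$ of $q$ on $X$ and on the range of $\Psi$. Hence

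$$|P(\Psi(z(y)))|\le Ce^{-cLs}\qquad\text{for }|y|_\infty\le Y_s.\tag{12}$$

*Step 4: Recovering the coefficients.* Write

$$P(x)=\sum_{|\beta|\le L}c_\beta\prod_a\Big(\frac{x_a-x_*}{\rho_a}\Big)^{\beta_a},\qquad\Gamma=\sum_\beta|c_\beta|,\qquad\xi_\beta=\sum_a\beta_a\omega_a.$$

By (9), the product with index $\beta$ equals $e^{-\mathrm i\xi_\beta\cdot y}+O(L^{1-A})$ at $\Psi(z(y))$. So (12) yields

$$\Big|\sum_\beta c_\beta e^{-\mathrm i\xi_\beta\cdot y}\Big|\le Ce^{-cLs}+CL^{1-A}\Gamma.\tag{13}$$

Now let the coordinates of $y$ be independent, each a sum of $As$ independent uniform variables on $[-2T_s,2T_s]$. Then $|y|_\infty\le Y_s$. For $\beta\ne\beta'$, apply Lemma 5 in a channel where they differ. It shows that $\xi_\beta-\xi_{\beta'}$ has a coordinate $\xi$ with $|\xi|\ge1/T_s$. Hence

$$\big|\mathbb E\,e^{\mathrm i(\xi_\beta-\xi_{\beta'})\cdot y}\big|\le\Big|\frac{\sin(2T_s\xi)}{2T_s\xi}\Big|^{As}\le L^{-A}.$$

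Multiply the sum in (13) by $e^{\mathrm i\xi_\beta\cdot y}$ and take expectations. This gives $|c_\beta|\le Ce^{-cLs}+CL^{1-A}\Gamma$. There are at most $(L+1)^d$ coefficients and $A=d+2$, so

$$\Gamma\le CL^de^{-cLs}+C\Gamma/L.$$

For large $s$, the last term can be absorbed on the left. Since $\rho_a\ge c$, we obtain

$$\|q\|_X\le C^L\Gamma+Ce^{-cLs}\le C^Le^{-cLs}.$$

This holds uniformly over admissible $q$, so $V_n\le e^{-L}$ for large $n$.

Finally, $s=O(\log\log n)$, and maximality in (11) gives $L\ge c(\log n)^\theta(\log\log n)^{-\theta(d_2+14)}$. As $\theta<1$, this eventually exceeds $(\log n)^\theta(\log\log n)^{-(d_2+14)}$. ∎

### 7.4 Proofs for the Smooth Construction

The following explicit curve is in the spirit of [13].

**Lemma 8.** There is a $1$-periodic $C^\infty$ map $w:\mathbb R\to[0,1]^{m-1}$ with the following property. For each bounded $B\subset\mathbb R^m$ and each integer $a$, every polynomial of degree at most $L$, with $L\ge1$, satisfies

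$$\|P\|_B\le C^L\max_{y\in[a,a+1]}|P(y,w(y))|.$$

*Proof.* Put $b=2^{m+1}$. Number the binary digits of $\delta\in\{0,\dots,2^m-1\}$ from $0$ to $m-1$. For $1\le r<m$, choose a smooth $1$-periodic function $\vartheta_r$ with values in $[0,1]$ that equals digit $r$ of $\delta$ on $[2\delta/b,(2\delta+1)/b]$. Define

$$w_r(y)=\sum_{j\ge1}2^{-j^2}\vartheta_r(b^{j-1}y).$$

Every differentiated series converges uniformly, so $w$ is smooth.

For $y=a+\sum_j2\delta_jb^{-j}$, the fractional part of $b^{j-1}y$ lies in $[2\delta_j/b,(2\delta_j+1)/b]$. Thus digits $1,\dots,m-1$ of the $\delta_j$ determine $w(y)$, while digit $0$ remains free. Let $E$ and $E'$ be the sets of all sums $\sum_j\epsilon_j\lambda_j$ with $\epsilon_j\in\{0,1\}$, for $\lambda_j=2^{-j^2}$ and $\lambda_j=2b^{-j}$ respectively. For each $v\in E^{m-1}$, the curve then contains $(y_v+E')\times\{v\}$ for some $y_v\in[a,a+1]$.

Both sequences satisfy $\lambda_{j+1}\le\lambda_j/8$ and $\sum_j2^{-j}\log(2/\lambda_j)<\infty$. Choose $J$ with $L<2^J\le2L$, and use the $2^J$ sums over $j\le J$ as interpolation nodes. For a given node, $2^{J-j}$ others first differ from it at place $j$, and each is at distance at least $\lambda_j/2$. Every Lagrange denominator therefore has modulus at least

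$$\prod_{j\le J}(\lambda_j/2)^{2^{J-j}}\ge e^{-CL}.$$

So on any fixed bounded set, a univariate polynomial of degree at most $L$ is bounded by $C^L$ times its maximum on $E$, and likewise for $E'$. Apply this first in $y$ for each $v$, and then in each coordinate of $v$. ∎

**Proof of Theorem 3.** In each channel, set $e_0=0$ and $e_r(\eta,\eta')=w_r(8\bar\eta'/\ell)$. Let $q$ be admissible, and let $P$ be its Taylor polynomial of degree $L=\lceil2\log n/\log\log n\rceil$. By Lemma 3, $\|q-P\|_X\le n^{-1/2}$ for large $n$. It suffices to prove

$$\|P\|_X^2\le C^L/n.\tag{14}$$

*Case 1.* Fix any window $W$. The regressor is an affine function of the blocks $(y,w(y))$, where $y=8\bar\eta_i/\ell$ ranges over channels and knots $i\in N(W)$. When the block coordinates are treated as free variables, this affine map is onto $\mathbb R^d$. Indeed, each input at a knot is set by its own $y$, and every other input has its own $w$-coordinate. Applying Lemma 8 to one block at a time gives

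$$\|P\|_X\le C^L\max_{(\Pi')^{N(W)}}|P\circ\phi_W|.\tag{15}$$

By Lemma 3, $P\circ\phi_W$ has Lipschitz constant at most $C^L\|P\|_X$. Hence $|P\circ\phi_W|\ge C^{-L}\|P\|_X$ on some cube in $(\Pi')^{N(W)}$ of side $C^{-L}=n^{-o(1)}$. By Lemma 4, its image contains at least $nC^{-L}$ observations. On the other hand, (6) and the truncation bound give $\sum_{t\le nm}P(x_t)^2\le C$. This proves (14).

*Case 2.* By [1, Lemma 1], the information gain of the observations is

$$\frac12\sum_{i\le n}\log|I+\sigma^{-2}\Sigma_{i-1}(\tau_i)|.$$

By [3, Theorem 5], after rescaling the inputs by $\Lambda$, it is $O(\log^{d+1}n)$ for every design of $nm$ points in $X$. All eigenvalues of $\Sigma_{i-1}(\tau_i)$ are at most $m\sigma_f^2$, so the sum of the traces is also $O(\log^{d+1}n)$. Hence some $i\in(n/2,n]$ satisfies

$$|\Sigma_{i-1}(\tau_i)|\le\big(C\log^{d+1}n/n\big)^m.\tag{16}$$

By rule (D), the same bound holds up to a factor of two for every candidate $\tau(\eta)$ with $\eta\in\Pi_i$.

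Take a cube of side $\ell$ in $\Pi_i$. Restrict the first coordinate of $\bar\eta$ to a subinterval of length $\ell/4$ at distance at least $\ell/4$ from that of $\bar\eta_{i-1}$. Call the resulting box $Q$. For $\eta\in Q$, the new inputs move monotonically in the first channel, by at least

$$\frac{(1-2\varepsilon)\ell}{4m}-\varepsilon\ge\frac\ell{8m}$$

per step. The points of $\tau(\eta)$ are thus uniformly separated. Compactness and strict positive definiteness of the kernel give $\Sigma_0(\tau(\eta))\succeq cI$. Lemma 1 then gives $\Sigma_{i-1}(\tau(\eta))\succeq(c/n)I$.

Dividing the determinant bound (16) by the $m-1$ smallest eigenvalues yields

$$\lambda_{\max}\big(\Sigma_{i-1}(\tau(\eta))\big)\le C(\log n)^{m(d+1)}/n\qquad(\eta\in Q).$$

Let $x(\eta)$ be the last regressor of $\tau(\eta)$. Since $\|q\|_{i-1}\le1$, Lemma 1 and the truncation bound give $P(x(\eta))^2\le C(\log n)^{m(d+1)}/n$ on $Q$.

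As $d_2\le m$, the regressor $x(\eta)$ contains only new inputs. It is therefore a surjective affine image of the blocks $(y,w(y))$ of $\eta$, with a fixed linear part and a bounded offset. On $Q$, each $y$ covers an interval of length at least two. This interval contains $[a,a+1]$ for one of finitely many integers $a$. Applying Lemma 8 in each channel proves (14). ∎

**Proof of Proposition 1.** Take a maximizing window $W$. Since $p|N(S)|\ge|S|$ for all $S\subseteq W$, Hall's theorem assigns distinct parameters $\iota(t)\sim t$ to the times $t\in W$.

Fix distinct points $\eta_i^*\in(0,1)^p$ for $i\in N(W)$. For each residue $r$, the arguments $(\eta^*_i)_{i\in N(t)}$ with $t\in W$ and $t\equiv r\pmod m$ are distinct. Hermite interpolation therefore gives a polynomial $R_r$ whose gradient at each of them is the unit vector of $\iota(t)$.

Use $\psi_r=\frac12+\varepsilon R_r$ in every channel, with $\varepsilon$ small enough to stay in $[0,1]$. The Jacobian of $\phi_W$ then has rank $d$ at the chosen point, so the image of $\phi_W$ contains a cube. Lemma 3 gives (15) with $\Pi'=\Pi$, and the rest of Case 1 applies unchanged. ∎
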